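# Communication-Free Bearing-Only Circumnavigation by Multiple Agents without Target Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether agents that circumnavigate a stationary target without communication need to localize it. Each of $n\ge 3$ single-integrator agents measures only its local bearings to the target and to the next agent. We show that, at a common tangential speed, the error in Sui and Deghat's estimate of angular separation is an exact rate signal. This yields a memoryless law that moves an agent outward whenever its estimated separation is too small. For desired separations in $(0,\pi)$ and gains above an explicit threshold, the agents converge exponentially, without collisions, to the desired spacing on a common circle from every initial configuration in the correct cyclic order. The threshold is bounded in terms of the unevenness of the spacing alone. The final radius depends on the initial configuration, as it must for any memoryless law using these measurements. At the same tangential speed, Lipschitz radial feedback of the *exact* separations fails from almost every initial configuration.

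## I. INTRODUCTION

Bearing-only circumnavigation is usually treated as two coupled tasks: estimating where the target is, and steering onto a circle around it. Vector estimators [2] and scalar estimators [3], [4] are available for the first task. Both require an internal state and knowledge of the agent's own motion.

A group of agents must also regulate its angular separations, which can be done by exchanging measurements [5]. Sui and Deghat [1] avoided this exchange. Two agents on a common circle form an isosceles triangle with the target, so either can infer their separation from the angle at its own vertex. Off the circle the inference is wrong. The analysis in [1] treats the error as a perturbation, which vanishes because every agent localizes the target and regulates its own range. Later communication-free designs add collision avoidance and finite-time convergence [6], or fixed-time convergence [7], and also localize the target.

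A separate line of work steers unicycles directly from bearings. Zheng, Liu and Sun [8] obtain local stability of evenly spaced formations. Galloway and Dey [9] show that equal speeds force equal radii at the relative equilibria of beacon-referenced pursuit, and derive necessary conditions for local stability. In [10] a circle emerges without a target, with center and spacing depending on the initial state.

These results leave a question about the isosceles estimate. Its error is caused by unequal radii, and so carries information about them. Can that error replace the target estimator altogether?

*Contributions.* We show that it can, if the radius is left free.

1. We give a leaderless, memoryless law that attains any spacing with separations below $\pi$, from every correctly ordered configuration and without collisions, once its gain exceeds an explicit threshold. Unlike [1], [5]–[7], no agent estimates a position or range. Unlike the stability results in [8], [9], ours is not local.
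2. We bound the threshold independently of $n$ for spacings of bounded unevenness. For even spacing, the gain $106$ works for every $n\ge3$.
3. We prove that no memoryless law using these measurements can prescribe the radius. We also prove that the estimation error is essential: radial feedback of the exact separations almost never succeeds.

We know of no earlier law of this kind with a convergence proof on the whole ordered set. The proof borrows the logarithmic headway integral of car-following theory [11] and the form of Glimm's interaction potential [12]. The concavity argument for even spacing is related to the Dmitriev–Dynkin inequality for polygons [13].

Section II states the problem and Section III the algorithm. Section IV contains the proofs, Section V evaluates the thresholds, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Useful Lemmas

Write $h^+=\max(h,0)$ and $h^-=\max(-h,0)$. We use three standard facts.

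**Lemma 2.1.** A locally Lipschitz function $h(t)$ is differentiable almost everywhere (a.e.), and $\dot h=0$ a.e. on $\{h=0\}$. Consequently, a finite maximum of such functions has a.e. the derivative of any member attaining it.

**Lemma 2.2 (Barbalat).** A uniformly continuous, integrable function on $[0,\infty)$ tends to zero.

**Lemma 2.3 (Liouville).** The flow of a locally Lipschitz vector field with zero divergence a.e. preserves Lebesgue measure.

Differential inequalities below are understood a.e., and Lemma 2.1 is used without further mention.

### B. Background and Notations

A target rests at $\boldsymbol x\in\mathbb R^2$. Agent $i$ obeys $\dot{\boldsymbol p}_i=\boldsymbol u_i$ and has polar coordinates $(d_i,\theta_i)$ about $\boldsymbol x$. Indices are taken modulo $n$, and sums without limits run over all agents.

The unit vector $\boldsymbol\varphi_{iT}$ points from agent $i$ to the target. Its clockwise rotation by $\pi/2$, denoted $\bar{\boldsymbol\varphi}_{iT}$, points in the direction of increasing $\theta_i$. Let $\psi_i\in[0,2\pi)$ be the counterclockwise angle from $\boldsymbol\varphi_{iT}$ to the bearing of agent $i+1$.

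The separation $\beta_i\in[0,2\pi)$ is $\theta_{i+1}-\theta_i$ modulo $2\pi$, and $\beta_i^*$ is its desired value. Put

$$e_i=\beta_i-\beta_i^*,\qquad \rho_i=\frac{d_i}{d_{i+1}},\qquad \sigma_i=\ln d_i,\qquad \sigma=\frac1n\sum\sigma_i .$$

The *shape* is $\boldsymbol s=(\boldsymbol\beta,\boldsymbol\rho)$, and the desired shape is $\boldsymbol s^*=(\boldsymbol\beta^*,\boldsymbol 1)$.

A configuration is *ordered* if all $d_i>0$, all $\beta_i>0$, and $\sum\beta_i=2\pi$. Its agents lie on distinct rays from the target, so it has no collisions. Let $\mathcal S$ be the set of shapes of ordered configurations.

### C. Problem Statement and Assumptions

**Problem 2.1 (Circumnavigation without Localization).** Find a law of the form

$$\boldsymbol u_i=F_i(\psi_i)\boldsymbol\varphi_{iT}+G_i(\psi_i)\bar{\boldsymbol\varphi}_{iT}\tag{1}$$

under which the agents keep circling the target and

- (P1) the solution exists and is ordered for all $t\ge0$;
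- (P2) $\beta_i\to\beta_i^*$ and $d_i\to d_\infty$ for all $i$, with a common limit $d_\infty\in(0,\infty)$.

**Assumption 2.1 (Enclosing Formation).** We have $n\ge3$, $\beta_i^*\in(0,\pi)$ and $\sum\beta_i^*=2\pi$.

**Assumption 2.2 (Initial Order).** The initial configuration is ordered. Its distances and separations are otherwise arbitrary.

**Assumption 2.3 (Available Information).** Agent $i$ measures its two bearings exactly, in its own frame. It knows $\beta_i^*$ and two common constants $v,k>0$. There is no communication.

**Remark 2.1.** Some restriction on the initial order is unavoidable for identical agents. By symmetry, a regular polygon centered at the target and labeled clockwise remains one under any common law (1) with unique solutions.

## III. PROPOSED ALGORITHM

We use the isosceles estimate of [1],

$$\hat\beta_i=\begin{cases}2\psi_i-3\pi,&\psi_i\ge\pi,\\ 2\psi_i+\pi,&\psi_i<\pi.\end{cases}\tag{2}$$

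With $a_i=\tan(\beta_i^*/2)$, the proposed controller is

$$\boldsymbol u_i=v\,\bar{\boldsymbol\varphi}_{iT}-kvf_i\,\boldsymbol\varphi_{iT},\qquad f_i=\begin{cases}a_i-\tan(\hat\beta_i/2),&-\pi<\hat\beta_i<\beta_i^*,\\ 0,&\text{otherwise.}\end{cases}\tag{3}$$

Each agent orbits at tangential speed $v$. When its neighbor appears too close, it moves outward, which lowers its angular speed.

To state the gain condition, define

$$r=\frac{\max_i a_i}{\min_i a_i},\qquad \Gamma_i=\sec\frac{\beta_i^*}{2},\qquad \Gamma=\prod_i\Gamma_i,\qquad L=\sqrt{\Gamma^2\max_i\Gamma_i^2-1}.$$

We require either

$$k>k_0:=60\,r\,n\,\Gamma^4L^2,\tag{4}$$

or, when all $\beta_i^*=2\pi/n$,

$$k>k_1:=n\tan(\pi/n)+2\pi L.\tag{5}$$

## IV. STABILITY PROOFS

Assumptions 2.1–2.3 hold throughout. We first show that, for any gain, the controller (3) can fail only by sending all agents to infinity. We then exclude this by a small-gain argument.

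Put $\omega_i=v/d_i$. Under (3),

$$\dot\theta_i=\omega_i,\qquad \dot\beta_i=\omega_{i+1}-\omega_i=\omega_i(\rho_i-1),\qquad \dot\sigma_i=k\omega_if_i\ge0.\tag{6}$$

**Lemma 4.1 (The estimation error is a rate).** In an ordered configuration, $\beta_i\ge\pi$ implies $\hat\beta_i\ge\pi$. If $\beta_i<\pi$, then $|\hat\beta_i|<\pi$ and

$$\tan\frac{\hat\beta_i}{2}=\frac{\rho_i-\cos\beta_i}{\sin\beta_i}=\tan\frac{\beta_i}{2}+\frac{\dot\beta_i}{\omega_i\sin\beta_i}.\tag{7}$$

*Proof.* Taking $\boldsymbol x=\boldsymbol 0$ and $\theta_i=0$ shows that $(\cos\psi_i,\sin\psi_i)$ is a positive multiple of $(\rho_i-\cos\beta_i,-\sin\beta_i)$. If $\beta_i\ge\pi$, then $\psi_i\in[0,\pi)$. Otherwise $\psi_i\in(\pi,2\pi)$, and (2) gives $\tan(\hat\beta_i/2)=-\cot\psi_i$. The last equality in (7) follows from (6). ∎

Define

$$\gamma_i(\beta)=\cos\beta+a_i\sin\beta=\Gamma_i\cos(\beta-\beta_i^*/2),\qquad b_i=\frac{\pi+\beta_i^*}{2}<\pi .$$

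By Lemma 4.1,

$$f_i=\frac{(\gamma_i(\beta_i)-\rho_i)^+}{\sin\beta_i}\ \text{ if }\beta_i<\pi,\qquad f_i=0\ \text{ if }\beta_i\ge b_i.\tag{8}$$

Hence (6) is locally Lipschitz on ordered configurations.

On $[0,b_i]$ the function $\gamma_i$ is concave, with $\gamma_i(0)=\gamma_i(\beta_i^*)=1$ and $\gamma_i'(\beta_i^*)=-a_i$. Therefore

$$\gamma_i(\beta_i)\le\min(\Gamma_i,\,1-a_ie_i)\quad\text{for }\beta_i\le b_i,\tag{9}$$

$$\dot\sigma_i>0\ \Longrightarrow\ \beta_i<b_i\ \text{ and }\ \rho_i<\min(\Gamma_i,\,1-a_ie_i).\tag{10}$$

**Lemma 4.2.** For every $k>0$, property (P1) holds.

*Proof.* Each $d_i$ is nondecreasing. An outermost agent has $\rho_i\ge1$, hence $f_i\le a_i$ by Lemma 4.1. Thus $\max_i d_i$ grows at most linearly in time.

Let $q_i=\ln\big(a_i/\tan(\beta_i/2)\big)$ if $\beta_i<\beta_i^*$, and $q_i=0$ otherwise. Put $\mu=\max_i\beta_i^*/a_i\le2$. When $\beta_i<\beta_i^*$, (7) gives

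$$\dot q_i=-\frac{\dot\beta_i}{\sin\beta_i}=\omega_i\Big(\tan\frac{\beta_i}2-\tan\frac{\hat\beta_i}2\Big)\le\omega_if_i-\omega_i\Big(a_i-\tan\frac{\beta_i}2\Big).$$

By convexity, $\tan(\beta_i/2)\le a_i\beta_i/\beta_i^*$ in this range. Hence

$$\dot q_i\le\frac{\dot\sigma_i}{k}-\frac{\omega_ie_i^-}{\mu},\tag{11}$$

and this also holds where $q_i=0$.

So $q_i$ is bounded on bounded time intervals, which keeps $\beta_i$ away from zero. The solution cannot leave every compact set of ordered configurations in finite time. ∎

**Lemma 4.3.** For every $k>0$, either (P2) holds or all $d_i\to\infty$. In both cases the shape eventually enters the forward-invariant set

$$\mathcal R=\{\boldsymbol s\in\mathcal S:\ \rho_i\le\Gamma_i\text{ for all }i\}.$$

*Proof.* By (10), $\rho_i$ cannot increase while $\rho_i\ge\Gamma_i$. Hence $\rho_i(t)\le\max(\rho_i(t_0),\Gamma_i)$ for $t\ge t_0$. This proves invariance and bounds every ratio $d_i/d_j$. So the distances are either all bounded or all divergent.

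If they diverge, each agent has $\dot\sigma_i>0$ at some time. By (10), $\rho_i\le\Gamma_i$ from then on.

If they are bounded, each $\omega_i$ has a positive limit. These limits coincide, since $\dot\beta_i=\omega_{i+1}-\omega_i$ and $\beta_i$ is bounded. Thus $\rho_i\to1<\Gamma_i$. Integrating (11) shows that $e_i^-$ is integrable. It is Lipschitz in time, so it tends to zero by Lemma 2.2. Since $\sum e_i=0$, all $e_i\to0$. ∎

We now work in $\mathcal R$. Multiplying consecutive ratios gives $d_i/d_j\le\Gamma$ there. With $\omega=\min_i\omega_i$,

$$\omega\le\omega_i\le\Gamma\omega,\qquad \rho_i\ge1/\Gamma.\tag{12}$$

We will also need

$$2\ln\Gamma\le L,\qquad nL>4.\tag{13}$$

The first follows from $L^2\ge\Gamma^2-1$ and $e^z-1\ge z^2$ for $z\ge0$. The second follows from $\Gamma^2-1\ge\sum a_i^2\ge\pi^2/n$.

Introduce the truncated function

$$g_i=g_i(\beta_i)=\max\{\gamma_i(\min(\beta_i,\pi)),\,1/\Gamma\}.$$

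Then $g_i-1$ has the sign of $-e_i$. Since $(\gamma_i')^2=\Gamma_i^2-\gamma_i^2$, the function $g_i$ is $(L/\Gamma)$-Lipschitz and $\ln g_i$ is $L$-Lipschitz.

Put $Y_i=\omega_i(\rho_i-g_i)$. By (6), (8) and (12), agent $i$ moves outward exactly when $Y_i<0$, and

$$kY_i^-=\dot\sigma_i\sin\beta_i,\qquad \dot\beta_i=Y_i+\omega_i(g_i-1).\tag{14}$$

The proof tracks four totals:

$$D=\sum e_i^+=\sum e_i^-,\qquad \Lambda=\sum|\dot\beta_i|,\qquad M=\sum Y_i^-,\qquad P=\sum Y_i^+ .$$

Here $D$ is the spacing error and $\Lambda$ is the rate at which the separations change. The total $M$ measures outward motion, and $P$ measures the slack of the agents holding their radii.

Call $V:\mathcal S\to\mathbb R$ a *storage function* if it is locally Lipschitz, bounded below on $\mathcal R$, and zero at $\boldsymbol s^*$. Write

$$X\preceq X'$$

if some storage function satisfies $\dot V\le X'-X$ along every solution in $\mathcal R$. An ordinary inequality is the case $V=0$. Such relations can be added, chained, and multiplied by positive constants.

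**Lemma 4.4.** We have

$$\omega D\preceq\frac{\mu n}{k}\dot\sigma,\qquad \Lambda\preceq2M+\frac{2\mu nL}{k}\dot\sigma .$$

*Proof.* The first relation is the sum of (11), with $V=\mu\sum q_i$. Next, $\sum\dot\beta_i=0$, (14), (12) and the Lipschitz bound on $g_i$ give

$$\Lambda=2\sum(\dot\beta_i)^-\le2M+2\sum\omega_i(1-g_i)^+\le2M+2L\omega D .$$

The second relation follows from the first. ∎

The next two lemmas form the core of the argument. Outward motion can persist only if it coexists with slack elsewhere in the ring, and a large gain makes such coexistence brief.

**Lemma 4.5.** $M\preceq r\Gamma^2\min(P,M)$.

*Proof.* Let $A=\sum\omega_i(1-g_i)^+$ and $B=\sum\omega_i(g_i-1)^+$. By (9), (12) and $\sum(\Gamma_i-1)\le\Gamma-1$,

$$B\le\Gamma\omega\min\{D\max_ia_i,\ \Gamma-1\}.$$

If $e_i>0$, then either $g_i=1/\Gamma$ or $g_i\le1-a_ie_i$. Hence

$$A\ge\omega\min\{D\min_ia_i,\ (\Gamma-1)/\Gamma\}.$$

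With $\chi=r\Gamma^2\ge1$, these bounds give $B\le\chi\min(A,B)$.

Summing the second identity in (14) gives $M-B=P-A$. Call this number $\delta$, so that $\min(P,M)=\delta+\min(A,B)$. Summing the same identity over $\{i:e_i<0\}$ gives

$$\dot D=-\sum_{e_i<0}Y_i-B\le\delta .$$

Therefore

$$M=\delta+B\le\chi\min(P,M)-(\chi-1)\delta\le\chi\min(P,M)-(\chi-1)\dot D .$$

Take $V=(\chi-1)D$. ∎

**Lemma 4.6.** $k\min(P,M)\preceq22\,\Gamma L\Lambda$.

*Proof.* Let $w_i=\ln\rho_i-\ln g_i$, which has the sign of $Y_i$. It satisfies

$$|\dot w_i-\dot\sigma_i+\dot\sigma_{i+1}|\le L|\dot\beta_i| .$$

Since $\dot\sigma_{i+1}\ge0$, and $\dot\sigma_i=0$ whenever $w_i\ge0$,

$$\frac{d}{dt}w_i^+\le L|\dot\beta_i|,\qquad \frac{d}{dt}w_i^-\le\dot\sigma_{i+1}-\dot\sigma_i+L|\dot\beta_i|.\tag{15}$$

Put $W_\pm=\sum w_i^\pm$ and $W=W_++W_-$. Summing (15) gives $\dot W\le2L\Lambda$. Also $\sum(\ln\rho_i)^-=\sum(\ln\rho_i)^+\le\ln\Gamma$ and $\sum(\ln g_i)^+\le\ln\Gamma$, so $W_-\le L$ by (13).

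For $j<i<j+n$, let $\alpha_{ji}=\beta_{j+1}+\dots+\beta_i$. Then $0<\alpha_{ji}<2\pi$ and $|\dot\alpha_{ji}|\le\Lambda/2$. Following the pattern of [12], define

$$E_j=\sum_{i=j+1}^{j+n-1}\alpha_{ji}w_i^-,\qquad Q=\sum_jw_j^+E_j .$$

Summation by parts gives

$$\sum_{i=j+1}^{j+n-1}\alpha_{ji}(\dot\sigma_{i+1}-\dot\sigma_i)=2\pi\dot\sigma_j-\sum\beta_i\dot\sigma_i .$$

If $w_j>0$, then $\dot\sigma_j=0$, and the right side is at most $-kM$ by (14). In that case (15) yields

$$\dot E_j\le-kM+2\pi L\Lambda+\tfrac12W_-\Lambda\le-kM+7L\Lambda .$$

Using (15) again, with $0\le E_j\le2\pi W_-$, we obtain

$$\dot Q\le-kMW_++7L\Lambda W,\qquad 0\le Q\le2\pi W_+W_-\le\frac\pi2W^2 .$$

Set $V=Q/W+\pi W/2$, with $V=0$ when $W=0$. Each quotient $w_j^+w_i^-/W$ is a Lipschitz function of $(w_1,\dots,w_n)$, so $V$ is a storage function. Where $W>0$,

$$\dot V=\frac{\dot Q}{W}+\Big(\frac\pi2-\frac{Q}{W^2}\Big)\dot W\le-\frac{kMW_+}{W}+11L\Lambda,\tag{16}$$

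because the coefficient of $\dot W$ lies in $[0,\pi/2]$.

Finally, $Y_i=\omega_{i+1}(1-e^{-w_i})\le\omega_{i+1}w_i$. Hence $P\le\Gamma\omega W_+$ and $M\ge\omega W_-$.

- If $W_+\ge W_-$, then $MW_+/W\ge M/2$.
- Otherwise, $MW_+/W\ge\omega W_+/2\ge P/(2\Gamma)$.

In both cases (16) gives

$$\dot V\le-\frac{k}{2\Gamma}\min(P,M)+11L\Lambda .$$

This also holds a.e. where $W=0$, since there $P=M=V=0$. Multiplying by $2\Gamma$ proves the claim. ∎

**Lemma 4.7.** $2\pi\dot\sigma\preceq\pi\Gamma kM+L\Lambda/4$.

*Proof.* If $\dot\sigma_i>0$, then $\beta_i<b_i$, so

$$\frac{\sin\beta_i}{\beta_i}\ge\frac{\sin b_i}{b_i}\ge\frac1{\pi\Gamma}.$$

Thus $\sum\beta_i\dot\sigma_i\le\pi\Gamma kM$ by (14).

The function $V=\sum\beta_i(\sigma_i-\sigma)$ depends only on the shape and is a storage function. Its derivative is

$$\dot V=\sum\beta_i\dot\sigma_i-2\pi\dot\sigma+\sum\dot\beta_i\sigma_i .$$

Since $\sum\dot\beta_i=0$ and $|\sigma_i-\sigma_j|\le\ln\Gamma$, the last sum is at most $\tfrac12\Lambda\ln\Gamma\le L\Lambda/4$. ∎

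For even spacing, one sharper estimate replaces Lemmas 4.5–4.7.

**Lemma 4.8.** If all $\beta_i^*=2\pi/n$, then $\dot\sigma\preceq a\Lambda/2$, where $a=\tan(\pi/n)$.

*Proof.* Define $\xi_i$ by $\xi_{i+1}-\xi_i=e_i$ and $\sum\xi_i=0$. Then $\dot\xi_i=\omega_i-\frac1n\sum_j\omega_j$, so $|\dot\xi_i|\le\Lambda/2$. Consider the storage function

$$V=\max_i(\sigma_i-a\xi_i)-\sigma\ge0 .$$

At a maximizing index, $\rho_i\ge\exp(-ae_i)\ge1-ae_i$, so $\dot\sigma_i=0$ by (10). Hence $\dot V\le a\Lambda/2-\dot\sigma$. ∎

The main results follow.

**Theorem 4.1.** Suppose Assumptions 2.1–2.3 hold, and $k$ satisfies (4), or (5) in the case of even spacing. Then the controller (3) solves Problem 2.1. No agent collides with another or moves closer to the target. Along each solution, $\beta_i-\beta_i^*$ and $d_i-d_\infty$ tend to zero exponentially. The shape $\boldsymbol s^*$ is Lyapunov stable.

*Proof.* Property (P1) and the safety claims follow from Lemma 4.2 and (6).

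*Small gain under (4).* Lemmas 4.5 and 4.6 give $kM\preceq22r\Gamma^3L\Lambda$. Lemma 4.7 then gives

$$\dot\sigma\preceq12r\Gamma^4L\Lambda.\tag{17}$$

Substituting both into Lemma 4.4, and using $\mu\le2$ and $nL>4$,

$$\Lambda\preceq\frac{44r\Gamma^3L+48rn\Gamma^4L^2}{k}\,\Lambda\le\frac{k_0}{k}\Lambda .$$

*Small gain under (5).* Here $\mu=2\pi/(na)$, and (14) gives $M\le n\dot\sigma/k$. Lemmas 4.4 and 4.8 yield

$$\Lambda\preceq\frac{2n(1+\mu L)}{k}\dot\sigma\preceq\frac{k_1}{k}\Lambda .$$

*Convergence.* In either case the factor is below one, so $\Lambda\preceq0$. Then $\dot\sigma\preceq0$ by (17) or Lemma 4.8, and $\omega D\preceq0$ by Lemma 4.4. Thus some storage function satisfies

$$\dot V\le-(\Lambda+\omega D+\dot\sigma)\quad\text{in }\mathcal R .$$

Every solution enters $\mathcal R$, where $V$ is bounded below. Hence $\sigma$ is bounded, and Lemma 4.3 gives (P2). The agents keep circling because $\dot\theta_i\ge v/d_\infty$. Since $V(\boldsymbol s(t))\to0$, we also have

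$$\int_t^\infty(\Lambda+\omega D+\dot\sigma)\,d\tau\le V(\boldsymbol s(t))\quad\text{whenever }\boldsymbol s(t)\in\mathcal R.\tag{18}$$

*Stability.* The set $\mathcal R$ is a neighborhood of $\boldsymbol s^*$. If $\boldsymbol s(0)\in\mathcal R$, then by (18) each $\beta_i$ varies by at most $V(\boldsymbol s(0))$, and each $\sigma_i$ by at most $nV(\boldsymbol s(0))$. Both bounds tend to zero as $\boldsymbol s(0)\to\boldsymbol s^*$.

*Rate.* Fix a solution. Its $\omega_i$ lie between positive constants, so

$$\Lambda+\omega D=\sum\omega_i|\rho_i-1|+\frac\omega2\sum|e_i|$$

is comparable to $\|\boldsymbol s-\boldsymbol s^*\|$. Let $I(t)=\int_t^\infty\|\boldsymbol s-\boldsymbol s^*\|\,d\tau$. By (18) and the Lipschitz property of $V$, there is a constant $C$ such that $I\le C\|\boldsymbol s-\boldsymbol s^*\|=-C\dot I$ for large $t$. So $I$ decays exponentially.

By (6) and (8), both $\|\dot{\boldsymbol s}\|$ and $\dot d_i$ are $O(\|\boldsymbol s-\boldsymbol s^*\|)$. Integrating over $[t,\infty)$ shows that $\|\boldsymbol s(t)-\boldsymbol s^*\|$ and $d_\infty-d_i(t)$ are $O(I(t))$. ∎

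**Theorem 4.2.** Under Assumption 2.1, $k_0\le2160\,r^3\exp(30r^2)$ for every $n$. For even spacing, $k_1$ decreases to $\pi$ as $n\to\infty$, and $k_1<106$ for all $n\ge3$.

*Proof.* Since $\min_ia_i\le\tan(\pi/n)\le3\sqrt3/n$,

$$\Gamma_i^2=1+a_i^2\le\exp(27r^2/n^2).$$

With $n\ge3$, this gives $\Gamma^4\le\exp(18r^2)$ and

$$L^2\le\exp(36r^2/n)-1\le\frac{36r^2}{n}\exp(12r^2).$$

Substitution in (4) proves the first claim.

For even spacing, put $z=\pi/n$. Then

$$k_1=\pi\frac{\tan z}{z}+2\pi\Big[\exp\Big(2(\pi+z)\frac{\ln\sec z}{z}\Big)-1\Big]^{1/2}.$$

By convexity, $(\tan z)/z$ and $(\ln\sec z)/z$ increase with $z$. Their limits at zero are $1$ and $0$. At $n=3$, $k_1=3\sqrt3+2\pi\sqrt{255}<106$. ∎

The last theorem explains why the radius is free and why the estimate cannot be replaced by the true separation.

**Theorem 4.3.**

(a) If a solution under any law (1) satisfies (P2) with radius $d_\infty$, then for every $c>0$ a solution with the same initial shape satisfies it with radius $cd_\infty$. Hence no such law makes a formation of prescribed radius locally attractive.

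(b) Suppose $\dot\theta_i=v/d_i$ and $\dot d_i=H_i(\beta_1,\dots,\beta_n)$, with arbitrary locally Lipschitz $H_i$. Then the initial configurations for which (P1) and (P2) hold have Lebesgue measure zero.

*Proof.* (a) Dilation about $\boldsymbol x$ preserves all bearings. So $\boldsymbol x+c(\boldsymbol p_i(t/c)-\boldsymbol x)$ is again a solution, and $c$ may be arbitrarily close to one.

(b) Use the coordinates $(d_1,\dots,d_n,\beta_1,\dots,\beta_{n-1})$. Each $\dot d_i$ depends only on separations, and each $\dot\beta_i$ only on distances. The divergence is therefore zero.

Fix an integer $m\ge1$ and let $J_m$ be the segment $\{\boldsymbol\beta=\boldsymbol\beta^*,\ d_1=\dots=d_n\in[1/m,m]\}$. Consider the initial states whose solutions satisfy (P1) and stay within $\varepsilon$ of $J_m$ for all $t\ge N$. By Lemma 2.3, their measure is at most that of the $\varepsilon$-neighborhood of $J_m$.

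These sets increase with $N$, so their union obeys the same bound. The union contains every initial state satisfying (P1) and (P2) with $d_\infty\in[1/m,m]$. Let $\varepsilon\to0$, and then take the union over $m$. ∎

## V. NUMERICAL EXAMPLES

The following values evaluate the sufficient conditions and are not simulation results. For even spacing, (5) gives, rounded up:

| $n$ | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $k_1$ | 105.6 | 39.0 | 25.2 | 12.2 | 5.2 |

For twenty agents with separations alternating between $12^\circ$ and $24^\circ$, (4) gives $k_0\approx6\times10^3$. The constants in (4) have not been optimized. At smaller gains, Lemmas 4.2 and 4.3 still exclude collisions and guarantee convergence of every bounded solution.

## VI. CONCLUDING REMARKS AND FUTURE WORK

The error in the isosceles estimate supplies enough damping to equalize the radii. With a sufficiently large gain, correctly ordered agents can therefore attain any enclosing spacing without communication, memory or localization.

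Three limitations remain. The radius is not prescribed, and is at least the largest initial distance. The radial speed is bounded along each solution of Theorem 4.1, but not uniformly over initial configurations. Exact bearings and equal tangential speeds are assumed, and persistent errors can be expected to cause outward drift.

Future work includes deciding whether one gain suffices for all spacings, and whether a single agent with range information can set the radius of the ring.

## REFERENCES

[1] D. Sui and M. Deghat, "Communication-free bearing-only distributed target localization and circumnavigation by multiple agents," *Proc. Australian & New Zealand Control Conf.*, pp. 158–163, 2024. arXiv:2312.03201.

[2] M. Deghat, I. Shames, B. D. O. Anderson, and C. Yu, "Localization and circumnavigation of a slowly moving target using bearing measurements," *IEEE Trans. Autom. Control*, vol. 59, pp. 2182–2188, 2014.

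[3] S. Cao, R. Li, Y. Shi, and Y. Song, "A low-cost estimator for target localization and circumnavigation using bearing measurements," *J. Franklin Inst.*, vol. 357, pp. 9654–9672, 2020.

[4] D. Sui and M. Deghat, "A bearing-rate-free implementation of a scalar estimator for bearing-only target localization and circumnavigation," arXiv:2611.11948, 2026.

[5] L. Dou, C. Song, X. Wang, L. Liu, and G. Feng, "Target localization and enclosing control for networked mobile agents with bearing measurements," *Automatica*, vol. 118, 109022, 2020.

[6] D. Sui and M. Deghat, "Collision-free zero-communication finite-time target localization and circumnavigation by multiple agents using bearing-only measurements," *J. Franklin Inst.*, vol. 361, 106972, 2024.

[7] T. Jiang, K. Chen, Y. Di, J. Cong, and G. Cui, "Communication-free fixed-time target localization and circumnavigation using bearing-only measurements," *IEEE Internet Things J.*, early access, 2026.

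[8] R. Zheng, Y. Liu, and D. Sun, "Enclosing a target by nonholonomic mobile robots with bearing-only measurements," *Automatica*, vol. 53, pp. 400–407, 2015.

[9] K. S. Galloway and B. Dey, "Collective motion under beacon-referenced cyclic pursuit," *Automatica*, vol. 91, 2018. arXiv:1702.05116.

[10] Z. Yao, Y. Yao, and X. Hu, "An emergence-oriented approach to circular formation," arXiv:2506.05157, 2025.

[11] D. C. Gazis, R. Herman, and R. W. Rothery, "Nonlinear follow-the-leader models of traffic flow," *Oper. Res.*, vol. 9, pp. 545–567, 1961.

[12] J. Glimm, "Solutions in the large for nonlinear hyperbolic systems of equations," *Comm. Pure Appl. Math.*, vol. 18, pp. 697–715, 1965.

[13] Á. Besenyei, "The Brocard angle and a geometrical gem from Dmitriev and Dynkin," *Amer. Math. Monthly*, vol. 122, pp. 495–499, 2015.
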